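# Centered pseudoflows and fully dynamic parametric minimum cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The push-relabel and pseudoflow algorithms follow a minimum cut through $O(n)$ rounds of monotone changes in roughly $nm$ time. For arbitrary changes, conditional lower bounds exclude fast updates. We show that for changes of small size this difficulty is confined to a small set of parameter values.

Consider a directed network with polynomially bounded integer data in which the sink arc of each node $v$ has additional capacity $\lambda w(v)$. Here $w(v)$ is a positive integer that bounds the degree of $v$, and $N=\sum_v w(v)$. We give a deterministic algorithm that maintains an exact minimum cut and its value under arbitrary capacity changes, arc insertions and arc deletions. For every sequence of $k$ changes of total size $\Delta$ and every $\varepsilon>0$, it takes total time $(N+k+\Delta/\varepsilon)N^{o(1)}$ for all $\lambda$ outside a set of measure at most $\varepsilon$. The term $\Delta/\varepsilon$ is necessary if the cut is maintained explicitly.

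When the changes only raise source capacities and lower sink capacities, the same algorithm takes $(m+k)m^{o(1)}$ time at $\lambda=0$, with no exceptional set. Both results follow from an algorithm that maintains the breakpoint of every node to a prescribed accuracy. It uses an interior pseudoflow and the minimum-ratio cycle data structure of Chen et al.

**Keywords:** Minimum cut, maximum preflow, pseudoflow, parametric cut, dynamic algorithm, total variation.

## 1 Introduction

The *dynamic minimum cut* problem is to maintain a minimum $s$-$t$ cut of a directed network, with $n$ nodes and $m\ge n$ arcs, while its capacities change. Each change must be answered before the next one is revealed.

In the *parametric* problem considered here, the sink arc of node $v$ has an additional capacity $\lambda w(v)$. The source set of the minimum cut shrinks as $\lambda$ grows. The value of $\lambda$ at which $v$ leaves the source set is the *breakpoint* $\theta(v)$.

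Gallo, Grigoriadis and Tarjan [13] showed that push-relabel handles $O(n)$ rounds of *monotone* changes, in which source capacities rise and sink capacities fall, in $O(nm\log(n^2/m))$ total time. Hochbaum's pseudoflow algorithm [15] does so in $O(nm\log n)$ time. Hochbaum and Orlin [16] recast the pseudoflow algorithm as a method that moves between basic solutions of the *maximum preflow* problem, and improved its time for a single instance to $O(nm\log(n^2/m))$. For polynomially bounded integer data, a single instance can now be solved in almost-linear time [8], and in near-linear expected time [22]. Yet solving anew after each of $n$ changes still takes about $nm$ time.

Dynamic interior point methods [4, 5, 7] approximate the flow value within a factor $1+\varepsilon$ in $m^{1+o(1)}/\varepsilon$ total time, if arcs are only inserted or only deleted. They can also detect the first time a given threshold is crossed. For exact values, Dahlgaard [10] showed under standard conjectures that amortized time $O(n^{1-\gamma})$ is impossible for any fixed $\gamma>0$, even for insertions of unit-capacity arcs. Nevertheless, reusing the previous solution works well in practice, as in the dynamic graph cuts of Kohli and Torr [17]. Warm starts for push-relabel are analyzed in [11].

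We show here that the time needed for a change can be bounded in terms of the distance from $\lambda$ to the breakpoints of the nodes that it touches. Assume that the slope $w(v)$ is a positive integer that is at least the degree of $v$. Let $N=\sum_v w(v)$, and assume that the data are polynomially bounded in $N$. For a fixed graph with the degrees as slopes, $N=O(m)$. We obtain three deterministic bounds.

1. **Arbitrary changes.** For integer data, an exact minimum cut and its value can be maintained under $k$ arbitrary changes of total size $\Delta$ in $(N+k+\Delta/\varepsilon)N^{o(1)}$ time, for all $\lambda$ outside a set of measure at most $\varepsilon$ (Theorem 5.2). The exceptional set depends on the sequence. In particular, on a graph of bounded degree, any fixed sequence of unit changes takes $n^{o(1)}$ expected amortized time per change for a random $\lambda\in[0,1]$, after almost-linear preprocessing.
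2. **Monotone changes.** For integer data, the online problem of [13] and [15] can be solved in $(m+k)m^{o(1)}$ total time, where $k$ counts changes of individual arcs (Theorem 5.3).
3. **All breakpoints.** Every breakpoint can be maintained within $\pm\varepsilon$ under arbitrary changes in $(N+k+\Delta/\varepsilon)N^{o(1)}$ time, for $\varepsilon\ge N^{-O(1)}$. This gives dynamic algorithms for total variation denoising and isotonic regression (Theorem 5.4).

The dependence on $\Delta/\varepsilon$ is optimal up to the factor $N^{o(1)}$ for algorithms that maintain their output explicitly. We maintain cuts and their values, not a maximum flow itself. The bounds are not strongly polynomial, so they do not replace those of [13, 15, 16] for arbitrary real capacities.

Like the pseudoflow algorithm, our algorithm allows both excesses and deficits, and its analysis rests on distance labels. However, it keeps every arc strictly between its bounds, and the length of a residual arc is inversely proportional to its capacity. We call such a pseudoflow *centered*. The key fact is that the excess of a centered pseudoflow at each single node approximates the breakpoint of that node. This identifies the cut, and it also bounds how far a change moves the pseudoflow from the center.

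Several ingredients come from earlier work. Centering by minimum-ratio cycles is due to Chen et al. [8], and we use the data structure of [7] as a black box. Liu [19] attached an auxiliary arc to each node in order to learn about dual variables that are never computed. Li and Wice [18] also minimize a single balancing potential rather than follow a central path. Balancing excesses locally goes back to Awerbuch and Leighton [1], and growth arguments like the one in Theorem 3.2 were used for graph orientations in [9, 20]. Bernstein, Holm and Rotenberg [2] charged augmenting paths to balanced loads in the online matching problem of [3].

Section 2 gives definitions and properties of breakpoints. Section 3 introduces centered pseudoflows and proves their accuracy. Section 4 describes and analyzes the algorithm. Section 5 derives the three results above.

## 2 Definitions and preliminaries

Let $G=(V,A)$ be a directed graph without loops. The source and the sink are not in $V$. Arc $(i,j)$ has capacity $u_{ij}$. Node $v$ has a *supply* $b(v)$ of either sign, which is the capacity of its source arc minus that of its sink arc at $\lambda=0$. It also has a fixed positive integer *slope* $w(v)$, which is at all times at least the number of arcs of $A$ incident to $v$.

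We write $b(S)$, $w(S)$ and so on for sums over $S\subseteq V$, and we set $\bar S=V\setminus S$ and $N=w(V)\ge2$. Throughout,
$$|b(v)|\le U,\qquad 1/U\le u_{ij}\le U,\qquad 1\le U\le N^{O(1)}.$$
An absent arc is regarded as having capacity zero. The data are real unless stated otherwise. Running times count arithmetic operations, as in [7].

Let $C(S,\bar S)$ be the total capacity of the arcs from $S$ to $\bar S$. The *surplus* of $S$ is
$$\mathrm{sur}_\lambda(S)=b(S)-\lambda w(S)-C(S,\bar S).$$
The cut with source set $S\cup\{s\}$ has capacity equal to the total capacity of the source arcs minus $\mathrm{sur}_\lambda(S)$. Minimum cuts are therefore the sets of maximum surplus, and we let $M(\lambda)=\max_S\mathrm{sur}_\lambda(S)$. At $\lambda=0$, the minimum cut capacity is the value of the maximum preflow problem of [16].

A *pseudoflow* is a vector $f$ with $0\le f\le u$. The *excess* of $v$ is $e(v)=b(v)+\text{inflow}(v)-\text{outflow}(v)$, and its *load* is $x(v)=e(v)/w(v)$. All loads lie in $[-2U,2U]$.

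Each arc $(i,j)$ gives two residual arcs, with capacities $r_{ij}=u_{ij}-f_{ij}$ and $r_{ji}=f_{ij}$. Residual arcs that come from different arcs are kept distinct, and at most $w(v)$ of them leave $v$. Let $r(X,Y)$ be the total residual capacity from $X$ to $Y$. Summing the excesses over $S$ gives, for every pseudoflow,
$$\mathrm{sur}_\lambda(S)=e(S)-\lambda w(S)-r(S,\bar S).\tag{1}$$

A pseudoflow is *balanced* if $r_{ij}=0$ whenever $x(i)>x(j)$. One exists: take a minimizer of $\sum_v w(v)x(v)^2$. We denote a balanced pseudoflow by $f^*$, its excesses by $e^*$, and its loads by $\theta$. The following lemma collects standard facts; see [6, 12, 14]. Part (i) shows that $\theta$ is the vector of breakpoints, and hence is unique.

**Lemma 2.1**

(i) *The set $S_\lambda=\{v:\theta(v)>\lambda\}$ has maximum surplus and is contained in every set of maximum surplus. Moreover, $M(\lambda)=\sum_v w(v)(\theta(v)-\lambda)^+$.*

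(ii) *For integer data, each $\theta(v)$ is a fraction with denominator at most $N$.*

(iii) *Let $\psi$ be convex and differentiable, and let $y(v)=\psi'(\theta(v))$. If $x'$ is the load vector of any pseudoflow for data $(b',u')$, then*
$$\sum_v w(v)\big[\psi(x'(v))-\psi(\theta(v))\big]\ge\sum_v y(v)(b'(v)-b(v))-\sum_{(i,j)}(u'_{ij}-u_{ij})(y(i)-y(j))^+ .$$
*In particular, $f^*$ minimizes $\sum_v w(v)\psi(x(v))$ for the data $(b,u)$.*

**Proof:** Part (i) follows from (1) applied to $f^*$, since no residual capacity leaves $S_\lambda$.

For (ii), let $X$ be the set of nodes whose load equals $\theta(v)$. Every arc between $X$ and $\bar X$ is at one of its bounds, so $e^*(X)=\theta(v)w(X)$ is an integer.

For (iii), convexity bounds the left side from below by $\sum_v y(v)(e'(v)-e^*(v))$. Also,
$$\sum_v y(v)e'(v)\ge\sum_v y(v)b'(v)-\sum_{(i,j)}u'_{ij}(y(i)-y(j))^+.$$
The same relation holds with equality for $e^*$, $b$ and $u$, because $f^*$ is balanced. ■

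An *update* changes one supply or one arc capacity. Insertions and deletions are changes from and to capacity zero. The *size* of an update is the absolute value of the change. An update of $b(v)$ *touches* $v$, and an update of $u_{ij}$ touches $i$ and $j$.

**Lemma 2.2** *An update of size $\delta$ changes each breakpoint by at most $\delta$.*

**Proof:** Let $\lambda<\theta(v)-\delta$. By (1), every set that omits $v$ has surplus less than $M(\lambda)-\delta$. The update changes the difference between two surpluses by at most $\delta$. Afterwards every set of maximum surplus therefore still contains $v$, and the new breakpoint of $v$ exceeds $\lambda$. Applying this to the reverse update gives the other inequality. ■

The accuracy required of a breakpoint is specified by a *resolution*
$$\rho(\theta)=\beta+\alpha|\theta-c|,\qquad N^{-O(1)}\le\beta\le U,\quad 0\le\alpha\le\tfrac14,\quad |c|\le3U.$$
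Thus $\rho$ is positive and $\frac14$-Lipschitz. Let $F(\theta)=\int_c^\theta d\mu/\rho(\mu)$.

Imagine an update of size $\delta$ carried out continuously, and let $\theta_\tau$ be the breakpoints after an amount $\tau$ of it has been made. The *cost* of the update is
$$\sum_{v\text{ touched}}\ \int_0^\delta\frac{d\tau}{\rho(\theta_\tau(v))}.\tag{2}$$
For a supply update, this is the weighted movement of all the breakpoints, measured in units of the resolution.

**Lemma 2.3** *If an increase of a supply changes the breakpoints from $\theta$ to $\theta'$, then its cost is $\sum_i w(i)[F(\theta'(i))-F(\theta(i))]$.*

**Proof:** Let $b(v)$ be the supply that increases. For fixed $\mu$, the value $M(\mu)$ is a piecewise linear convex function of $b(v)$. Its left derivative is 1 if every set of maximum surplus contains $v$, and is 0 otherwise. By Lemma 2.1(i), the identity
$$\int_0^\delta h(\theta_\tau(v))\,d\tau=\sum_i w(i)\int_{\theta(i)}^{\theta'(i)}h$$
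therefore holds when $h$ is the indicator function of $(\mu,\infty)$. Linear combinations of these indicators approximate $h=1/\rho$ uniformly on $[-2U,2U]$. ■

## 3 Centered pseudoflows

In this section we define a convex potential and show that its approximate minimizers have distance labels. We then use the labels to compare loads with breakpoints.

### 3.1 The potential

We use the constants
$$L=24\lceil\log_2N+1\rceil,\qquad D=\frac{5UL^2}{\beta^2}+\frac L\beta,\qquad \zeta=\frac1{4DU+12}.$$
From now on, $\psi$ is the function with $\psi(c)=\psi'(c)=0$ and $\psi''=L^2/\rho^2$. Explicitly, $\psi'(x)=L^2(x-c)/(\beta\rho(x))$. For every load $x$ we have $|\psi'(x)|+L/\rho(x)\le D$.

Let $\phi(\sigma)=\ln(1/\sigma)+\zeta/\sigma$. The second term serves only to keep all numbers polynomially bounded. For a pseudoflow with $0<f<u$, define
$$\Psi=\sum_v w(v)\psi(x(v)),\qquad \Psi^*=\sum_v w(v)\psi(\theta(v)),$$
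$$\Phi=\Psi-\Psi^*+\sum_{(i,j)\in A}\big[\phi(r_{ij}/u_{ij})+\phi(r_{ji}/u_{ij})\big].$$
Both $\Psi-\Psi^*$ and the arc terms are nonnegative. The algorithm never needs the value of $\Psi^*$.

Form a graph $H$ from $G$ by adding a root and, for each $v$, a *node edge* from $v$ to the root that carries $e(v)$. Adding a circulation in $H$ changes the flows and the excesses consistently. Each edge $a$ of $H$ has its own term in $\Phi$. Its *gradient* $g_a$ is the derivative of that term with respect to the flow on $a$, and we also give it a *length* $\ell_a$:

- The node edge of $v$ has $g=\psi'(x(v))$ and $\ell=L/\rho(x(v))$.
- An arc $(i,j)$ has $g=p(r_{ij})-p(r_{ji})$ and $\ell=p(r_{ij})+p(r_{ji})$, where $p(r)=(1+\zeta u_{ij}/r)/r$.

The second derivative of each term is at most $\ell_a^2$. For a node edge it equals $\ell_a^2/w(v)$. For an arc, use $|p'(r)|=(1+2\zeta u_{ij}/r)/r^2\le p(r)^2$.

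### 3.2 Distance conditions

A pseudoflow with $0<f<u$ is *centered* if there are labels $d$, equal to zero at the root, such that
$$|g_a-(d(i)-d(j))|\le\ell_a/2\qquad\text{for every edge }a=(i,j)\text{ of }H.\tag{3}$$
The labels appear only in the analysis.

**Lemma 3.1** *A centered pseudoflow satisfies the following conditions.*

(i) *$|d(v)-\psi'(x(v))|\le L/(2\rho(x(v)))$ for every node $v$.*

(ii) *Both residual capacities of an arc $(i,j)$ are at least $\zeta u_{ij}$.*

(iii) *$d(i)\le d(j)+3/r_{ij}$ for every residual arc $(i,j)$.*

**Proof:** Part (i) is (3) for node edges. It implies $|d(v)|\le D$.

For either residual arc $(i,j)$ of an arc of capacity $u$, condition (3) reads
$$\tfrac12p(r_{ij})-\tfrac32p(r_{ji})\le d(i)-d(j)\le\tfrac32p(r_{ij})-\tfrac12p(r_{ji}).$$
Part (ii) is immediate if $r_{ij}>u/2$. Otherwise $p(r_{ji})\le4/u$, and the left inequality gives $1/r_{ij}\le4D+12/u$. Hence $u/r_{ij}\le1/\zeta$.

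By (ii), $p(r_{ij})\le2/r_{ij}$. The right inequality now gives (iii). ■

### 3.3 Accuracy at every node

**Theorem 3.2** *In a centered pseudoflow, $|x(v)-\theta(v)|\le\rho(\theta(v))/2$ for every node $v$.*

**Proof:** Fix $v$, and put $\lambda=\theta(v)$ and $\rho_0=\rho(\lambda)$. We prove that $x(v)\le\lambda+\rho_0/2$. The other inequality follows by reversing all arcs and negating $b$, $c$ and $d$.

Let $Z=V\setminus S_\lambda$, so that $v\in Z$. For $R\subseteq Z$ we have $\mathrm{sur}_\lambda(S_\lambda\cup R)\le\mathrm{sur}_\lambda(S_\lambda)$. Applying (1) to the centered pseudoflow gives
$$e(R)-\lambda w(R)\le r(R,Z\setminus R)-r(S_\lambda,R)\le r(R,Z\setminus R).\tag{4}$$

Define $d^\pm(x)=\psi'(x)\pm L/(2\rho(x))$. Both functions are increasing, since their derivatives are at least $(L^2-L/8)/\rho^2$. By Lemma 3.1(i), $d^-(x(i))\le d(i)\le d^+(x(i))$ for every node $i$.

Set $\mu_0=d^+(\lambda+\rho_0/4)$ and $R_\mu=\{i\in Z:d(i)>\mu\}$. For $\mu\ge\mu_0$, every node of $R_\mu$ has load greater than $\lambda+\rho_0/4$. By (4),
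$$r(R_\mu,Z\setminus R_\mu)\ge\rho_0\,w(R_\mu)/4.\tag{5}$$

We integrate (5) over an interval $[\mu,\mu+24/\rho_0]$ with $\mu\ge\mu_0$. A residual arc $(i,j)$ contributes to the left side only if $i\in R_\mu$. Its contribution is then at most $r_{ij}(d(i)-d(j))^+\le3$. At most $w(R_\mu)$ residual arcs leave nodes of $R_\mu$, so
$$3\,w(R_\mu)\ge6\,w(R_{\mu+24/\rho_0}).$$
The weight of $R_\mu$ thus at least halves over each such interval. It starts at no more than $N$, so $R_\mu$ is empty for $\mu=\mu_0+L/\rho_0$. In particular,
$$d(v)\le\mu_0+L/\rho_0.$$

Suppose that $x(v)>\lambda+\rho_0/2$. On $[\lambda,\lambda+\rho_0/2]$ the resolution lies between $7\rho_0/8$ and $9\rho_0/8$. Therefore
$$d(v)-\mu_0\ge d^-(\lambda+\rho_0/2)-d^+(\lambda+\rho_0/4)\ge\frac{L^2/6-2L}{\rho_0}\ge\frac{2L}{\rho_0},$$
where the last step uses $L\ge24$. This is a contradiction. ■

**Corollary 3.3** *Let $y(v)=\psi'(\theta(v))$. A centered pseudoflow has the following properties.*

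(i) *$\frac78\rho(\theta(v))\le\rho(x(v))\le\frac98\rho(\theta(v))$.*

(ii) *Any two of $d(v)$, $y(v)$ and $\psi'(x(v))$ differ by at most $L^2/\rho(x(v))$.*

(iii) *$\Phi=O(N\log N)$.*

**Proof:** By Theorem 3.2, the bounds in (i) hold on the whole interval between $\theta(v)$ and $x(v)$. Integrating $\psi''$ over this interval gives $|\psi'(x(v))-y(v)|\le\frac34L^2/\rho(x(v))$. Together with Lemma 3.1(i), this proves (ii).

For (iii), convexity, Lemma 3.1(i) and Theorem 3.2 give
$$\Psi-\Psi^*\le\sum_v\psi'(x(v))(e(v)-e^*(v))\le LN+\sum_v d(v)(e(v)-e^*(v)).$$
The last sum equals $\sum_{(i,j)\in A}(d(i)-d(j))(f^*_{ij}-f_{ij})$. Each of its terms is at most 3 by Lemma 3.1(iii), because $-r_{ji}\le f^*_{ij}-f_{ij}\le r_{ij}$. Finally, each arc term of $\Phi$ is $O(\log N)$ by Lemma 3.1(ii). ■

## 4 Maintaining all breakpoints – the CP algorithm

The centered pseudoflow algorithm, or CP algorithm, divides each update into small steps and restores a centered pseudoflow after each step. We first describe centering and then the steps.

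### 4.1 Centering with minimum-ratio cycles

For a circulation $q$, let $\|q\|_\ell=\sum_a\ell_a|q_a|$. We use the following result.

**Theorem 4.1 (Chen, Kyng, Liu, Meierhans and Probst Gutenberg [7])** *Consider a graph with $O(N)$ nodes and edges. Each edge $a$ stores a flow $z_a$, a gradient $g_a$ with $|g_a|\le N^{O(1)}$, and a length $\ell_a\in[N^{-O(1)},N^{O(1)}]$. For some $\kappa=N^{-o(1)}\le1$, and $\eta=\kappa/100$, there is a deterministic data structure with initialization time $N^{1+o(1)}$ that supports the following in amortized time $N^{o(1)}$.*

(i) *Insert or delete an edge, read its flow, or reset its flow, gradient and length.*

(ii) *ApplyCycle. This either certifies that $g\cdot q\ge-\frac14\|q\|_\ell$ for every circulation $q$, or adds to $z$ a circulation $q$ with $\|q\|_\ell=\eta$ and $g\cdot q\le-\kappa\eta$. In the second case it lists edges to be reset. The list includes every edge whose flow has moved by more than $\eta/\ell_a$ since its last reset, and has amortized length $N^{o(1)}$.*

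This is the solver of [7, Definition 3.7 and Theorem 3.8], also restated in [19, Section 2.2]. Its interface there is phrased for incremental flows, where only listed edges are reset and none is deleted. It consists of the fully dynamic minimum-ratio cycle structure of [7, Section 3], together with dynamic trees [21] that hold the flow. These allow any edge to be read, deleted or reinserted, and we use the result in that form.

We apply the data structure to $H$. To *refresh* an edge is to read its flow and reset its gradient and length to the values of Section 3.1. When the node edge of $v$ is refreshed, we also record the estimate $\tilde\theta(v):=x(v)$.

```
procedure Center
  begin
    while (ApplyCycle adds a circulation) do
      refresh every listed edge;
    end while
  end
```

Any edge changed outside Center is refreshed at once. Let $\tilde z_a$, $\tilde g_a$ and $\tilde\ell_a$ be the values at the last refresh of $a$. Then $|z_a-\tilde z_a|\le\eta/\tilde\ell_a$ before every call to ApplyCycle.

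**Lemma 4.2** *Each circulation added by Center preserves $0<f<u$ and decreases $\Phi$ by at least $\kappa\eta/2$. When Center stops, the pseudoflow is centered and $|\tilde\theta(v)-\theta(v)|\le\rho(\theta(v))$ for all $v$.*

**Proof:** Before and after a circulation is added, the flow on $a$ lies within $2\eta/\tilde\ell_a$ of $\tilde z_a$. On this interval, the residual capacities of an arc, or the value of $\rho$ at a node, differ from their values at $\tilde z_a$ by a relative amount of at most $2\eta\le1/50$. Residual capacities therefore remain positive, and the true length stays within a factor $1.1$ of $\tilde\ell_a$.

On the same interval the second derivative is at most $2\tilde\ell_a^2$. The true gradient thus differs from $\tilde g_a$ by at most $4\eta\tilde\ell_a$. Adding $q$ changes $\Phi$ by at most
$$\tilde g\cdot q+4\eta\|q\|_{\tilde\ell}\le-\kappa\eta+4\eta^2\le-\kappa\eta/2.$$

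When Center stops, give each edge the weight $\tilde g_a+\tilde\ell_a/4$ forwards and $-\tilde g_a+\tilde\ell_a/4$ backwards. The certificate implies that there is no negative cycle. The shortest path distances $d$ to the root then satisfy $|\tilde g_a-(d(i)-d(j))|\le\tilde\ell_a/4$. Since $1.1(1/4+4\eta)<1/2$, condition (3) holds.

Finally, $|\tilde\theta(v)-x(v)|\le1.1\eta\rho(x(v))/L$, which is at most $\rho(\theta(v))/2$. Theorem 3.2 completes the proof. ■

### 4.2 The algorithm

Let $\xi=\min\{1/U,\beta,1/D\}$. Arcs enter and leave the network with capacity $\xi$. A line marked as a *step* includes adjusting the affected excesses, refreshing the at most three affected edges of $H$, and calling Center.

```
procedure ChangeSupply(v, b')
  begin
    while (b(v) ≠ b') do
      step: move b(v) toward b' by min{|b' − b(v)|, ρ(x(v))};
    end while
  end

procedure ChangeCapacity(i, j, u')
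  begin
    if (the arc (i,j) is new) then
      step: insert it with capacity ξ and flow ξ/2;
    end if
    target := max{u', ξ};
    while (u_ij ≠ target) do
      δ := min{|target − u_ij|, ρ(x(i)), ρ(x(j)), u_ij/2};
      step: move u_ij toward target by δ, keeping f_ij/u_ij fixed;
    end while
    if (u' = 0) then
      step: delete the arc;
    end if
  end
```

To initialize, we set $f=u/2$ and temporarily replace $\beta$ by $2^J\beta$, where $J\ge0$ is the least integer with $2^J\beta\ge U$. We call Center. We then repeat the following $J$ times: halve the temporary value, refresh all node edges, and call Center. The constants $D$ and $\zeta$ keep their final values throughout. Section 3 still applies, since enlarging $\beta$ only decreases $|\psi'|$ and $L/\rho$.

### 4.3 Correctness and complexity of the CP algorithm

A step can change $\Psi$ by a very large amount. The next lemma shows that any such increase is nearly matched by the change in $\Psi^*$.

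**Lemma 4.3** *A step applied to a centered pseudoflow increases $\Phi$ by at most $7L^2$ before Center is called.*

**Proof:** Suppose that $e(v)$ changes by $\delta$, where $|\delta|\le\rho(x(v))$. The resolution stays at least $\frac34\rho(x(v))$ along the way. By Taylor's theorem, the term of $v$ in $\Psi$ changes by at most $\delta\psi'(x(v))+L^2$.

*Supply steps.* Let $\delta$ be the signed change of $b(v)$. By Lemma 2.1(iii), $\Psi^*$ changes by at least $\delta y(v)$. By Corollary 3.3(ii), the change in $\Phi$ is at most
$$\delta\,[\psi'(x(v))-y(v)]+L^2\le2L^2.$$

*Capacity steps.* Let $\delta$ be the signed change of $u_{ij}$, and let $\sigma=f_{ij}/u_{ij}$. The arc term of $\Phi$ does not change. The excesses of $i$ and $j$ change by $-\sigma\delta$ and $\sigma\delta$. By Lemma 2.1(iii), the change in $\Phi$ is at most
$$\delta\big[(y(i)-y(j))^+-\sigma\big(\psi'(x(i))-\psi'(x(j))\big)\big]+2L^2.$$
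Replace each of the four node quantities in the bracket by the corresponding label. By Corollary 3.3(ii), each replacement changes the expression by at most $L^2$. With $h=d(i)-d(j)$, the change in $\Phi$ is then at most $\delta(h^+-\sigma h)+6L^2$.

The quantity $h^+-\sigma h$ equals $r_{ij}h/u_{ij}$ if $h\ge0$, and $r_{ji}|h|/u_{ij}$ otherwise. By Lemma 3.1(iii) it lies in $[0,3/u_{ij}]$. Since $|\delta|\le u_{ij}/2$, the bound follows.

*Insertions and deletions.* As $|\psi'|\le D$, the value $\Psi$ rises by at most $2D\xi\le2$. By Lemma 2.1(iii), $\Psi^*$ falls by at most $2D\xi\le2$. An insertion adds the arc term $2\phi(1/2)\le2$, and a deletion removes a nonnegative term. ■

**Theorem 4.4** *Under the assumptions of Section 2, the CP algorithm explicitly maintains estimates with $|\tilde\theta(v)-\theta(v)|\le\rho(\theta(v))$ for all $v$. If $k$ updates have total cost $K$, as defined in (2), then its running time, including initialization, is $(N+k+K)N^{o(1)}$.*

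**Proof:** Correctness follows from Lemma 4.2. For the running time we count the steps, bound the total increase of $\Phi$, and check the hypotheses of Theorem 4.1.

*Steps.* Consider a step of size $\rho(x(v))$, where $v$ is a touched node. By Lemma 2.2 and Corollary 3.3(i), throughout this step
$$\rho(\theta_\tau(v))\le\big(\tfrac87+\tfrac14\big)\rho(x(v))\le2\rho(x(v)).$$
The step therefore contributes at least $1/2$ to the cost. Within one update a capacity moves in one direction, so $O(\log(U/\xi))=O(\log N)$ of its steps have size $u_{ij}/2$. Only $O(1)$ other steps occur per update. The total number of steps is thus $O(K+k\log N)$.

*Initialization.* At the start, $\psi(x)=O(L^2)$ for every load and $\Psi^*\ge0$. Hence $\Phi=O(NL^2)$.

Halving $\beta$ decreases $\rho$ by at most a factor 2, so $4\psi_{\rm old}-\psi_{\rm new}$ is convex. Lemma 2.1(iii), applied to this function, shows that $\Psi-\Psi^*$ grows by at most a factor 4. By Corollary 3.3(iii), each of the $J=O(\log N)$ halvings leaves $\Phi=O(N\log N)$.

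*Centering.* By Lemma 4.3, the initial value of $\Phi$ plus all its increases is $O((N+k+K)\log^3N)$. Since $\Phi\ge0$, Lemma 4.2 bounds the number of circulations by $(N+k+K)N^{o(1)}$. The same bound then holds for all operations on the data structure.

*Range of the numbers.* We have $\Phi=O(NL^2)$ whenever Center is called, and $\Phi$ only decreases during the call. Every residual capacity $r$ of an arc of capacity $u$ satisfies $\zeta u/r\le\Phi$, and $u\ge\xi$. All gradients, lengths and inverse lengths are therefore polynomially bounded, as Theorem 4.1 requires. ■

## 5 Exact minimum cuts and other consequences

### 5.1 From breakpoints to an exact cut

Fix a real number $\lambda$. We may assume that $|\lambda|\le2U$, since otherwise $S_\lambda$ is always empty or always $V$. For a sequence of updates, define
$$K_\lambda=\sum_{\text{updates}}\ \sum_{v\text{ touched}}\ \int_0^\delta\frac{d\tau}{|\theta_\tau(v)-\lambda|+N^{-2}}.$$

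**Theorem 5.1** *Under the assumptions of Section 2, suppose that the data are integers initially and after each update. Then $S_\lambda$ and the minimum cut capacity can be maintained exactly, explicitly and deterministically in total time $(N+k+K_\lambda)N^{o(1)}$.*

**Proof:** Let $\lambda^-\le\lambda<\lambda^+$ be consecutive among the fractions with denominator at most $N$. They can be found in $O(N\log N)$ time by trying every denominator, and $\lambda^+-\lambda^-\ge N^{-2}$. Run the CP algorithm with
$$c=(\lambda^-+\lambda^+)/2,\qquad\beta=(\lambda^+-\lambda^-)/8,\qquad\alpha=1/4.$$
For every $\theta$ we have $|\theta-\lambda|\le4\rho(\theta)$ and $N^{-2}\le8\rho(\theta)$. The total cost is therefore at most $12K_\lambda$.

After each update, Lemma 2.1(ii) gives $|\theta(v)-c|\ge4\beta$, so $\rho(\theta(v))\le|\theta(v)-c|/2$. It follows that
$$S_\lambda=\{v:\tilde\theta(v)>c\}.$$
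We keep this set current by inspecting, at the end of each update, the nodes whose edges were refreshed during it. We also maintain $b(S_\lambda)$, $w(S_\lambda)$ and $C(S_\lambda,\bar S_\lambda)$. This takes $O(1)$ time per update, plus $O(w(v))$ time whenever a node $v$ changes sides.

It remains to bound the time for these changes. By Theorem 3.2, after each update $x(v)$ lies on the same side of $c$ as $\theta(v)$, at distance at least $3\beta$ from $c$. A change of sides therefore moves $F(x(v))$ by more than 1.

On the other hand, let $x$ and $x'$ be the loads before and after a single circulation or step. Then
$$\sum_v w(v)\,|F(x'(v))-F(x(v))|=O(1).$$
For a circulation this holds because $\|q\|_{\tilde\ell}=\eta$ and node edges have length $L/\rho$. For a step it holds because at most two excesses change, each by at most the resolution at its node. The time for all changes of sides is thus at most proportional to the number of circulations and steps, which was bounded in Theorem 4.4. ■

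This bound holds for every sequence, including one chosen in response to the output.

### 5.2 Arbitrary updates

**Theorem 5.2** *Under the assumptions of Theorem 5.1, fix any sequence of $k$ updates of total size $\Delta$, and let $\varepsilon>0$. For all $\lambda$ outside a set of Lebesgue measure at most $\varepsilon$, the exact minimum cut and its capacity are maintained in total time*
$$(N+k+\Delta/\varepsilon)\,N^{o(1)}.$$
*The same bound holds in expectation if $\lambda$ is drawn uniformly from any interval of length $\varepsilon$, independently of the sequence.*

**Proof:** The breakpoints do not depend on $\lambda$. For each $\theta\in[-2U,2U]$,
$$\int_{-2U}^{2U}\frac{d\lambda}{|\theta-\lambda|+N^{-2}}\le2\ln(1+4UN^2).$$
An update touches at most two nodes, so exchanging the order of integration gives
$$\int_{-2U}^{2U}K_\lambda\,d\lambda=O(\Delta\log N).$$
Both statements now follow from Theorem 5.1, the first by Markov's inequality. ■

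The algorithm does not need to know $\varepsilon$. It is also correct for exceptional values of $\lambda$, where only the time bound may fail.

As an application, suppose that we want, for every node, the optimal cut values when that node is forced into and out of the source set. For $|\lambda|\le1$, it suffices to raise or lower $b(v)$ by $|b(v)|+w(v)+1$ plus the capacity incident to $v$, read the value, and undo the change. For integer data bounded by a constant, these updates have total size $O(N)$. All $2n$ values are therefore found in $N^{1+o(1)}/\varepsilon$ time, for all $\lambda\in[-1,1]$ outside a set of measure at most $\varepsilon\le1$.

### 5.3 Monotone updates and the maximum preflow problem

**Theorem 5.3** *Consider a network with $m\ge n$ arcs and polynomially bounded integer capacities. Suppose that each of $k$ online updates raises the capacity of a source arc or lowers the capacity of a sink arc. The maximum flow value and the minimal source set of a minimum cut can be maintained deterministically in $(m+k)m^{o(1)}$ total time. In particular, this holds for the maximum preflow problem with increasing supplies.*

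**Proof:** Take $w(v)=\max\{1,\deg(v)\}$ and $\lambda=0$, so that $N=O(m)$. If necessary, add isolated nodes so that $N\ge m$. Every update increases a supply.

The costs in Lemma 2.3 telescope to at most $N[F(2U)-F(-2U)]$. For the resolution used in Theorem 5.1, this is $O(N\log N)$. The result follows from Theorem 4.4 and the maintenance of the cut in the proof of Theorem 5.1. ■

### 5.4 Total variation and isotonic regression

The breakpoints solve a convex problem [6, 14]: the vector $\theta$ is the minimizer of
$$\frac12\sum_v w(v)\Big(z(v)-\frac{b(v)}{w(v)}\Big)^2+\sum_{(i,j)\in A}u_{ij}\,(z(i)-z(j))^+.\tag{6}$$
To see this, bound each arc term from below by $f^*_{ij}(z(i)-z(j))$. The bound is an equality at $z=\theta$. The resulting quadratic has partial derivatives $w(v)z(v)-e^*(v)$, which vanish there.

With two opposite arcs of equal capacity for each edge, (6) is total variation denoising. With observations $b(v)/w(v)\in[0,1]$ and all capacities equal to $2N$, it is least-squares isotonic regression.

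**Theorem 5.4** *Under the assumptions of Section 2, let $N^{-O(1)}\le\varepsilon\le1$. Every coordinate of the minimizer of (6) can be maintained explicitly within $\pm\varepsilon$, under $k$ arbitrary updates of total size $\Delta$, in deterministic time $(N+k+\Delta/\varepsilon)N^{o(1)}$.*

**Proof:** Apply Theorem 4.4 with $\alpha=c=0$ and $\beta=\varepsilon$. The total cost is at most $2\Delta/\varepsilon$. ■

### 5.5 The dependence on $\Delta/\varepsilon$ is optimal

**Proposition 5.5** *Let $1/N\le\varepsilon\le1/8$. There are sequences of $\Delta$ unit updates on which $S_\lambda$ undergoes $\Omega(\Delta/\varepsilon)$ changes of membership for every $\lambda$ in an interval of length $2\varepsilon$. On the same sequences, estimates that stay within $\varepsilon/2$ of the breakpoints must change $\Omega(\Delta/\varepsilon)$ times.*

**Proof:** Take a directed cycle on $h=\lfloor1/(4\varepsilon)\rfloor$ nodes, with unit capacities, slopes 2 and zero supplies. Add isolated nodes to bring the total slope to $N$. Let the supply of one cycle node alternate between 0 and 1.

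When this supply is 0, all breakpoints are 0. When it is 1, the unit can be spread evenly around the cycle, so all $h$ breakpoints on the cycle equal $1/(2h)\ge2\varepsilon$. Each update therefore moves $h$ nodes across the cut for every $\lambda\in[0,2\varepsilon)$, and forces $h$ estimates to change. ■

## 6 Conclusions

A centered pseudoflow tracks all breakpoints of a parametric network at once. With polynomially bounded integer data and slopes that bound the degrees, this gives exact minimum cuts under any fixed sequence of unit changes in subpolynomial amortized time, for most values of the parameter. It also solves the online monotone problem in almost-linear total time.

Two restrictions remain. The logarithmic factors in the analysis come from the polynomial range of the data, and we do not know whether the online monotone problem has a strongly polynomial almost-linear algorithm. The condition on the slopes is used in the growth argument of Theorem 3.2. It would be interesting to determine the best possible bounds for uniform slopes on dense graphs.
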